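# Limit Theory for the Area under the Projected ROC Curve of a Surrogate-Derived Model

Claude

*Autonomous unpublished manuscript*

## Abstract

A model derived from surrogate labels can be evaluated against an unobserved gold outcome by debiasing its true- and false-positive rates with a kernel correction and projecting each onto monotone curves. The area under the resulting ROC curve is known to be consistent, but inference has relied on a separate one-step estimator. We ask whether the two AUC estimates agree to first order. With $n$ surrogate labels and bandwidth $h$, we prove that the area under the projected curve is root-$n$ normal on both sides of a transition at $nh^3\asymp1$. If $nh^3\to\infty$, it has the influence functions of the one-step estimator. If $nh^3$ has a finite limit, the signed area swept by the two estimation errors adds an independent Gaussian term. Its variance stays bounded as $nh^3\to0$, vanishes exactly when the gold-outcome regression is a function of the surrogate score, and can exceed the one-step variance by any factor. The same mechanism makes the maximum likelihood estimator of the Mann–Whitney parameter from current status data root-$n$ normal but inefficient.

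## 1 Introduction

A score learned from inexpensive labels is useful when it ranks the gold-standard outcome well in the population where it is deployed. Its performance is usually reported as an ROC curve and an AUC. Readers expect the reported number to be the area under the reported curve, and the confidence interval to describe that number.

Shi, Liu and Zhou (2026), hereafter SLZ, construct such a curve from three independent samples. These are gold-labeled records $(X,Y)$, surrogate-labeled records $(X,S)$, and target covariates $X$, indexed by $g\in\{\mathrm{HL},\mathrm{AL},\mathrm T\}$. Both labels are binary. Write $\mathbb E_g$ and $\mathbb P_{g,n}$ for population and sample averages, $n_g$ for the sample sizes, and $n=n_{\mathrm{AL}}$. Let $w_{\mathrm{HL}}$ and $w_{\mathrm{AL}}$ be the target-to-source covariate density ratios, and set
$$
Z=\mathbb E_{\mathrm{AL}}(S\mid X),\qquad M=\mathbb E_{\mathrm{HL}}(Y\mid X)=\mathbb E_{\mathrm T}(Y\mid X).
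$$
Let $F_y$ and $f_y$ be the target distribution function and density of $Z$ given $Y=y$. The TPR is $\tau_1=1-F_1$, the FPR is $\tau_0=1-F_0$, and the AUC is $A=\int F_0\,dF_1$.

SLZ give two estimators of $A$. They prove consistency for the trapezoidal area under their projected curve. They prove asymptotic normality for a one-step estimator, which needs additional density estimates and a second bandwidth. We determine the limit law of the first estimator and when it agrees with that of the second.

Several lines of work bear on this question. Chen and Gao (2025) and Munch and Gerds (2026) study the mass of a level set of a regression function, the latter with an isotonic estimator. Mammen (1991) and van der Vaart and van der Laan (2003) study pointwise combinations of smoothing and isotonization. For integral functionals of one monotone function, isotonic plug-in estimators are typically efficient (Huang and Wellner 1995; Mukherjee and Sen 2018). Those results do not cover the integral of one isotonic estimate against another. The closest analogue of our transition is in Cattaneo, Crump and Jansson (2014), where a small bandwidth makes a degenerate U-statistic contribute at first order. That contribution diverges as the bandwidth shrinks further, whereas projection keeps ours bounded. Our use of localization, Gaussian coupling and blocking follows the theory of $L_p$ errors of monotone estimators (Groeneboom, Hooghiemstra and Lopuhaä 1999; Durot 2007).

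**Technical challenge.** For $h\lesssim n^{-1/3}$, both projected curves have errors of order $n^{-1/3}$ and of total variation of order one. The direct bound on the second-order AUC term is therefore $n^{-1/3}$. This term is a nonlinear functional of two correlated isotonic fits. We must show that its mean is $o(n^{-1/2})$, identify its fluctuation, and decide whether that fluctuation degenerates.

**Technical and practical novelty.** We treat the second-order term as a signed area. Time reversal removes its mean, local dependence gives a Gaussian limit, and a change of measure along a large loop proves that the limit is nondegenerate. At SLZ's reference bandwidth, the result licenses inference centered at the area under the plotted curve. For narrower bandwidths, it gives the required variance correction. We are not aware of an earlier limit theorem for this term, including in the current status model.

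## 2 Method

**Cross-fitted Implementation.** Put $M_1=M$, $M_0=1-M$, $Y_1=Y$, $Y_0=1-Y$ and $p_y=\mathbb E_{\mathrm T}M_y$. Split each sample into $V$ folds. A hat on a nuisance function denotes a fit that excludes the fold being evaluated from all three samples. With $\hat I_c=\mathbb I\{\hat Z\ge c\}$ and $K_h=h^{-1}K(\cdot/h)$, SLZ's raw estimators satisfy
$$
\begin{aligned}
\hat p_y\hat\tau_y(c)={}&\mathbb P_{\mathrm T,n}[\hat M_y\hat I_c]+\mathbb P_{\mathrm{HL},n}[\hat w_{\mathrm{HL}}(Y_y-\hat M_y)\hat I_c]\\
&+\mathbb P_{\mathrm{AL},n}[\hat w_{\mathrm{AL}}\hat M_yK_h(c-\hat Z)(S-\hat Z)].
\end{aligned}\tag{1}
$$
Here $\hat p_y$ is the sum of the first two terms with $\hat I_c$ replaced by one. Each $\hat\tau_y$ is evaluated on a grid in the score range $\mathcal C$ and projected by least squares onto nonincreasing $[0,1]$-valued sequences. Adding the endpoints $(1,1)$ and $(0,0)$ and interpolating gives the ROC curve. Its trapezoidal area is $\hat A$.

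**Population Identities.** Vectors have coordinates indexed by $y=0,1$. Write
$$
u\wedge\bar u=u_0\bar u_1-u_1\bar u_0,\qquad \mathcal A_I(u)=\tfrac12\int_Iu\wedge du .
$$
At a jump, an integrand takes the mean of its one-sided limits, so ties count one half. For a pair of distribution functions $G=F+e$, integration by parts gives
$$
\int G_0\,dG_1-A=\int e\wedge f\,dt+\mathcal A_{\mathbb R}(e).\tag{2}
$$

Let $a=(M_0/p_0,M_1/p_1)^\top$ and $\xi=-w_{\mathrm{AL}}(S-Z)a$. The matrix measure $\mathbb E_{\mathrm{AL}}[\xi\xi^\top\mathbb I\{Z\in dt\}]$ has density
$$
\Sigma(t)=t(1-t)f_Z(t)\,\mathbb E_{\mathrm T}(w_{\mathrm{AL}}aa^\top\mid Z=t),\tag{3}
$$
where $f_Z$ is the target score density. Define
$$
\psi_{\mathrm{HL},y}(c)=\frac{w_{\mathrm{HL}}(Y_y-M_y)}{p_y}[\mathbb I\{Z\ge c\}-\tau_y(c)],\qquad
\psi_{\mathrm T,y}(c)=\frac{M_y}{p_y}[\mathbb I\{Z\ge c\}-\tau_y(c)].
$$
The influence functions of SLZ's one-step estimator can then be written as
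$$
\varphi_{\mathrm{AL}}=\xi\wedge f(Z),\qquad \varphi_g=-\int\psi_g(c)\wedge f(c)\,dc\quad(g=\mathrm{HL},\mathrm T).
$$
With $\kappa_g=\lim n/n_g$, its asymptotic variance is $\sigma^2=\sum_g\kappa_g\operatorname{Var}_g(\varphi_g)$.

**The Local Gaussian Model.** Let $\operatorname{Iso}_JH$ be the right derivative of the greatest convex minorant, on an interval $J$, of a primitive of $H$. We apply it coordinatewise. Fix a vector $f$ with positive entries, a covariance matrix $\Sigma=\Gamma\Gamma^\top$ and $\lambda\ge0$. For a standard two-sided vector Brownian motion $W$, set
$$
H(t)=ft+\Gamma(K_\lambda*\dot W)(t),\qquad e(t)=(\operatorname{Iso}_{\mathbb R}H)(t)-ft.\tag{4}
$$
At $\lambda=0$, the primitive of the noise is $\Gamma W$. The process $e$ is stationary. With $\Lambda_i=\mathcal A_{(i,i+1]}(e)$, define
$$
v(f,\Sigma,\lambda)=\sum_{i\in\mathbb Z}\operatorname{Cov}(\Lambda_0,\Lambda_i),\qquad
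\omega^2(\lambda)=\int_{\mathcal C}v\{f(t),\Sigma(t),\lambda\}\,dt,
$$
and $\omega^2(\infty)=0$. The series converges by Lemma B.2.

## 3 Theoretical Results

This section gives the limit law, characterizes its excess variance, and treats current status data. Throughout, $\lambda_n=n^{1/3}h$.

### 3.1 Trapezoidal AUC Inference

**Theorem 1 (Limit Law of the Trapezoidal AUC).** *Suppose Assumptions A.1–A.3 hold and $\lambda_n\to\lambda\in[0,\infty]$. Then*
$$
\sqrt n(\hat A-A)=\sqrt n\sum_g\mathbb P_{g,n}\varphi_g+L_n,
$$
*where the two terms converge jointly to independent $\mathcal N(0,\sigma^2)$ and $\mathcal N\{0,\omega^2(\lambda)\}$ variables.*

For finite $\lambda$, the last term of (2) consists of about $n^{1/3}$ weakly dependent signed areas, each of order $n^{-2/3}$. Their sum has exactly the parametric order.

**Theorem 2 (Excess Variance).** *Suppose Assumption A.1 holds.*

*(a) The function $\omega^2$ is bounded and continuous on $[0,\infty]$, and*
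$$
\lim_{\lambda\to\infty}\lambda^3\omega^2(\lambda)=\|(K*K)'\|_2^2\int_{\mathcal C}\det\Sigma(t)\,dt.
$$

*(b) If $M$ is almost surely a function of $Z$ under the target law, then $\omega^2\equiv0$. Otherwise, $\omega^2(\lambda)>0$ for every $\lambda\in[0,\infty)$.*

*(c) The ratio $\omega^2(\lambda)/\operatorname{Var}_{\mathrm{AL}}(\varphi_{\mathrm{AL}})$ is unbounded over $\lambda>0$ and models covered by Theorem 1, even with known nuisance functions.*

Thus $\hat A$ has the one-step expansion if and only if $nh^3\to\infty$ or the score carries all the information about $Y$ that is contained in $X$.

**Corollary 1 (Standard Error and Confidence Interval).** *Under Theorem 1, let $\hat\sigma^2\to_p\sigma^2>0$. The interval $\hat A\pm z_{1-\alpha/2}\hat\sigma/\sqrt n$ has limiting coverage*
$$
\mathbb P\Bigl\{|\mathcal N(0,1)|\le z_{1-\alpha/2}\,\sigma\big/\sqrt{\sigma^2+\omega^2(\lambda)}\Bigr\}.
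$$
*Suppose also that $\hat f$ and a positive semidefinite $\hat\Sigma$ are uniformly consistent, and that either $\lambda>0$ or $\det\Sigma>0$ almost everywhere. Then adding $\int_{\mathcal C}v(\hat f,\hat\Sigma,\lambda_n)\,dt$ to $\hat\sigma^2$ gives limiting coverage $1-\alpha$.*

By Theorem 2(c), the uncorrected coverage can be arbitrarily close to zero when the other two samples are large. SLZ's own intervals are centered at the one-step estimator and are unaffected.

**Bandwidth Choice.** For SLZ's reference choice $h=Cn^{-1/4}$, Assumption A.3 follows from Assumption A.2. Cross-fitted learners satisfying the latter then give the one-step expansion without any complexity restriction. Their ACS analysis has $nh^3\approx0.6$, however, so moderate values of $\lambda_n$ occur in practice.

### 3.2 Maximum Likelihood with Current Status Data

Consider two groups of $n$ subjects. Their event times have distribution functions $F_0,F_1$ with positive Lipschitz densities on $[0,1]$. Subject $i$ in group $y$ is inspected at time $i/n$, giving independent indicators $O_{y,i}\sim\operatorname{Bernoulli}\{F_y(i/n)\}$. The nonparametric maximum likelihood estimator $\hat F_y$ is the isotonic regression of these indicators. Any remaining mass is placed at a common point beyond one.

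**Theorem 3 (Inefficiency of the Maximum Likelihood Mann–Whitney Estimator).** *With $\Sigma(t)=\operatorname{diag}[F_y(t)\{1-F_y(t)\}]$,*
$$
\sqrt n\Bigl(\int\hat F_0\,d\hat F_1-\int F_0\,dF_1\Bigr)\Rightarrow\mathcal N(0,\sigma_{\mathrm{cs}}^2+\omega_{\mathrm{cs}}^2),
$$
*where*
$$
\sigma_{\mathrm{cs}}^2=\int_0^1(\Sigma_{00}f_1^2+\Sigma_{11}f_0^2)\,dt,\qquad
\omega_{\mathrm{cs}}^2=\int_0^1v\{f(t),\Sigma(t),0\}\,dt>0.
$$

The quantity $\sigma_{\mathrm{cs}}^2$ is the usual information bound. The inefficiency holds for every such pair of distributions, including $F_0=F_1$.

## 4 Discussion

Isotonic projection preserves the root-$n$ rate of the AUC under severe undersmoothing, but it generally does not preserve the one-step variance. Our results require score densities bounded away from zero and exclude $h\lesssim n^{-1/2}$ for the kernel estimator. For narrow bandwidths, they also restrict the complexity of cross-fitted learners. We have not evaluated $v$ numerically and make no claim about the size of the excess in SLZ's applications.

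## Appendix A. Formal Assumptions

Fix a small $\epsilon\in(0,1/10]$. Let $\bar r$ be the largest sup-norm error of the four nuisance fits over all folds, and $\bar r_S$ that of the score alone. Let $\mathcal C^\circ$ contain the points of $\mathcal C$ at distance at least $2h$ from its ends.

**Assumption A.1 (Basic Conditions).**

(a) The samples are independent and each is i.i.d. The density ratios exist and are bounded, $0<p_1<1$, and $n/n_g\to\kappa_g<\infty$. The folds are balanced and $V$ is fixed.

(b) The target support of $Z$ is a compact interval $\mathcal C\subset(0,1)$, on which $f_0$ and $f_1$ are positive and Lipschitz. The AL density of $Z$ is bounded.

(c) The kernel is a symmetric $C^\infty$ density supported in $[-1,1]$, and $n^{-1/2+\epsilon}\le h\le Cn^{-1/4}$. The threshold grid is equally spaced across $\mathcal C$ with mesh at most $1/n$. The FPR grid for the trapezoidal rule has mesh $o(n^{-1/2})$.

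**Assumption A.2 (Nuisance Rates and Score Drift).** We have $\bar r=o_p(n^{-1/4})$ and $\bar r_S=o_p(h)$. For each fold and each $y$, uniformly on $\mathcal C^\circ$,
$$
\beta_y(c):=\mathbb E_{\mathrm T}\bigl(M_y[\hat I_c-\mathbb I\{Z\ge c\}-K_h(c-\hat Z)(\hat Z-Z)]\bigr)=o_p(n^{-1/2}).
$$

SLZ's path condition, imposed uniformly, gives $\beta_y=O_p(\bar r_S^2+h^2\bar r_S)$ and so suffices for the last requirement.

For a candidate triple $\eta=(M^\eta,Z^\eta,w_{\mathrm{AL}}^\eta)$, define $\xi^\eta$ by substituting $M^\eta$ and $w^\eta_{\mathrm{AL}}$ into $\xi$, leaving $S-Z$ and $p_y$ unchanged.

**Assumption A.3 (Bandwidth Regime).** One of the following holds.

(a) $\lambda_n\ge\log n$ and $\bar r_S=o_p(n^{1/4}h^2)$.

(b) $\lambda_n\le\log n$, and with probability tending to one the fitted triples lie in a deterministic class $\mathcal E_n$ containing the truth. This class has an $n^{-2}$-net in sup norm whose size is polynomial in $n$. Every member has sup-norm errors at most $n^{-1/4}$ and score error at most $n^{-\epsilon}h\min(1,\lambda_n)^{1/2}$. On $\mathcal C^\circ$, the measure $\mathbb E_{\mathrm{AL}}[\xi^\eta\xi^{\eta\top}\mathbb I\{Z^\eta\in dt\}]$ has a density whose square root is bounded and Lipschitz, uniformly in $\eta$ and $n$.

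For learners trained on independent data, we can condition on those data, and the net condition becomes trivial.

For a cross-fitted example, take $X=(Z,U)$ with $U$ binary, smooth positive covariate densities on $\mathcal C$, and $M(z,0)\ne M(z,1)$ for all $z$. Fit all nuisance functions at the root-$n$ rate in smooth parametric families. For each $U$, the fitted score is a smooth increasing function of $Z$. Changing variables gives $\beta_y=O_p(n^{-1}+h^2n^{-1/2})$ and a smooth nonsingular covariance density. The assumptions therefore hold throughout $n^{-4/9+\epsilon}\le h\le Cn^{-1/4}$.

## Appendix B. Proofs

Put $\ell=n^{-1/3}$. Write $U_n\prec u_n$ if $\mathbb P(|U_n|>n^\delta u_n)=O(n^{-q})$ for all $\delta,q>0$, uniformly over any suppressed indices. Such bounds survive maxima over polynomially many indices.

### B.1 Tools Used Below

The map $\operatorname{Iso}_J$ preserves order and commutes with adding constants, so it is a sup-norm contraction. The same holds for the convex minorant. For $\Delta=u-\bar u$ and $I=(s,t]$, integration by parts gives
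$$
\mathcal A_I(u)-\mathcal A_I(\bar u)=\int_I\Delta_0\,du_1-\int_I\Delta_1\,d\bar u_0+\tfrac12[\bar u_0\Delta_1-\Delta_0u_1]_s^t.\tag{B.1}
$$
This is at most $C\|\Delta\|_\infty(\|u\|_I+\|\bar u\|_I)$ in absolute value, where $\|\cdot\|_I$ is the supremum plus the total variation on $[s,t]$.

We use four published results.

- **(F1)** (Zaitsev 1987.) Consider a sum of independent centered vectors of fixed dimension, each bounded by a fixed constant. For each $x>0$, it can be coupled to a centered Gaussian vector with the same covariance so that their distance exceeds $x$ with probability at most $Ce^{-cx}$.
- **(F2)** (Sakhanenko 1984.) Any $n$ independent centered variables bounded by one can be coupled to independent centered Gaussians with the same variances. The largest difference $D_n$ between the partial sums then satisfies $\mathbb Ee^{cD_n}\le1+n$.
- **(F3)** (Evans 1985.) Almost surely, there is no time $t$ around which planar Brownian motion stays, on both sides of $t$, in a cone with apex $W(t)$ and angle less than $\pi$.
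- **(F4)** (Groeneboom 2011, Lemma 2.3.) The convex minorant of $W(t)+t^2$ is piecewise linear, with finitely many vertices in expectation per unit of slope.

The vertices in (F4) form a stationary ergodic process, and the slope is $2t$ plus a stationary process. Their intensity in $t$ is therefore finite. By scaling, the intensity for $sW(t)+ft^2/2$ is a constant multiple of $(f/s)^{2/3}$.

**Lemma B.1 (Localization).** *Let $H=F+N$ be scalar on a closed interval $J$, with $0<c_0\le F'\le C_0$, and let $N$ have a continuous primitive $B$. Call $t$ $R$-regular if*
$$
|B(s)-B(t)|\le(c_0/27)\max(R,|s-t|)^2\qquad\text{for all }s\in J.
$$
*If $t$ is $R$-regular, the following hold on $[t-R,t+R]\cap J$.*

*(a) The minorant and $\operatorname{Iso}_JH$ are unchanged when $J$ is replaced by a closed subinterval containing $[t-3R,t+3R]\cap J$.*

*(b) The primitive of $H$ exceeds its minorant by at most $CR^2$.*

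*(c) If $t\pm2R\in J$, then $F(t-2R)\le\operatorname{Iso}_JH\le F(t+2R)$.*

*Proof.* Let $\Phi$ be a primitive of $H$ and suppose $t'=t\pm2R\in J$. For $|s-t'|\ge R$, regularity gives $|B(s)-B(t')|\le(13/27)c_0(s-t')^2$. The deterministic part of $\Phi(s)-F(t')s$ exceeds its value at $t'$ by at least $c_0(s-t')^2/2$. Hence all minimizers of this function lie strictly within $R$ of $t'$.

A minimizer is a contact point with supporting slope $F(t')$, both for $J$ and for the subinterval. If $t'\notin J$, use the corresponding end of $J$ as the contact point. Between two contact points, the minorant depends only on the restriction of $\Phi$. This proves (a) and (c). On $[t-3R,t+3R]\cap J$, the function $\Phi$ is within $CR^2$ of an affine function, which proves (b). ∎

### B.2 The Local Gaussian Model

In this subsection, constants are uniform over $c_0\le f_y\le C_0$, $\|\Sigma\|\le C_0$ and $\lambda\ge0$. For $D\ge1$, let $e^D$ and $\Lambda_i^D$ be computed with the projection restricted to $[i-3D,i+3D]$. They depend only on the increments of $W$ in $J_i^D=[i-3D-\lambda,i+3D+\lambda]$.

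**Lemma B.2 (Moments and Dependence).** *For each finite $p\ge1$:*

*(a) $\mathbb E\Lambda_i=0$, $\|\Lambda_i\|_p\le C_p$, and $\|\Lambda_i-\Lambda_i^D\|_p\le C_pe^{-c_pD^3}$.*

*(b) $|\operatorname{Cov}(\Lambda_0,\Lambda_i)|\le C\exp\{-c(|i|-2\lambda)_+^3\}$.*

*(c) The covariance of $\Lambda_i^D$ with the increment of $W$ over any bounded interval containing $J_i^D$ is $O(e^{-cD^3})$.*

*Proof.* By scaling, $\sup_s|W(s)|/\max(R,|s|)^2$ is distributed as $R^{-3/2}$ times a sub-Gaussian variable. Convolution with $K_\lambda$ averages translates of $W$, so Jensen's inequality preserves this bound. The least integer $R_i\ge1$ for which $i$ is $R_i$-regular in both coordinates therefore satisfies $\mathbb P(R_i>D)\le Ce^{-cD^3}$.

Lemma B.1 and monotonicity give $\|e\|_{(i,i+1]}\le CR_i$. If $R_i\le D$, then $e^D=e$ on $[i,i+1]$. Otherwise, the primitive is within $CR_i^2$ of an affine function of slope $fi$ on the window, and convexity gives $\|e^D\|_{(i,i+1]}\le CR_i^2$. The moment bounds follow.

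The reflection $H(t)\mapsto-H(-t)$ preserves the law of $H$. It sends $e(t)$ to $-e(-t)$ and reverses the sign of the area. By stationarity, a fixed time is almost surely not a jump time. Hence $\mathbb E\Lambda_i=0$. Part (b) follows from (a) by taking $D=(|i|-2\lambda)/6$ whenever this is at least one.

For (c), increments outside $J_i^D$ are independent of $\Lambda_i^D$. On $J_i^D$, write $W$ as a bridge plus an independent linear function with slope $\zeta$. The linear function adds the constant $\Gamma\zeta$ to $e^D$. Thus
$$
\Lambda_i^D=\Lambda^{\mathrm{br}}+\tfrac12(\Gamma\zeta)\wedge\{e^D(i+1)-e^D(i)\},
$$
where $\Lambda^{\mathrm{br}}$ and the term in braces depend only on the bridge. The covariance of $\zeta$ with the increment over $J_i^D$ is the identity. The mean of the term in braces is $O(e^{-cD^3})$ because $e$ is stationary. ∎

**Lemma B.3 (The Variance Function).**

*(a) As $\lambda\to\infty$, $v=\lambda^{-3}\|(K*K)'\|_2^2\det\Sigma+O(e^{-c\lambda^3})$. Moreover, $v$ is bounded.*

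*(b) The function $v$ is jointly continuous wherever $\lambda>0$ or $\det\Sigma>0$.*

*(c) If $\Sigma$ is a multiple of $ff^\top$, then $v=0$. If $\det\Sigma>0$, then $v>0$.*

*Proof.* **Step 1: Treat large $\lambda$.** Let $N=\Gamma K_\lambda*\dot W$. The supremum of $|N'|$ on $[i-3\lambda,i+3\lambda]$ is $\lambda^{-3/2}$ times a sub-Gaussian variable. So $H$ is increasing there except with probability $Ce^{-c\lambda^3}$. By Lemma B.2, $v$ differs by $O(e^{-c\lambda^3})$ from the long-run variance of the unprojected areas $\mathcal A_{(i,i+1]}(N)$. With $k=K_\lambda*K_\lambda$, the Gaussian fourth-moment formula evaluates the latter as
$$
\tfrac12\det\Sigma\int\{(k')^2-kk''\}=\det\Sigma\int(k')^2.
$$
For bounded $\lambda$, Lemma B.2(b) bounds $v$. This proves (a).

**Step 2: Prove continuity.** Drive a convergent sequence of models by the same $W$, with $\Gamma=\Sigma^{1/2}$. The primitives converge locally uniformly. By the uniform tail bound on $R_i$, the minorants do so in probability. Along subsequences, their slopes converge almost surely at all continuity points of the limit. The areas $\Lambda_i$ then converge if the two limiting slopes have no common jump. This is automatic for $\lambda>0$, when the slopes are continuous.

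Let $\lambda=0$ and $\det\Sigma>0$. A common jump time minimizes both $f_yt^2/2-q_yt+(\Gamma W)_y(t)$, $y=0,1$, for some rationals $q_0,q_1$. Applying $\Gamma^{-1}$ gives a cone point of angle less than $\pi$ for a Brownian motion with smooth drift. This is excluded by (F3) and the Cameron–Martin theorem. Lemma B.2 and dominated convergence now give (b).

**Step 3: Decide degeneracy.** If $\Sigma$ is a multiple of $ff^\top$, then $H$ and $e$ are scalar processes multiplied by $f$. Thus $e\wedge de=0$.

Suppose $\det\Sigma>0$. Let $U$ be square integrable and depend on the increments of $W$ in $[0,q]$, where $q$ is an integer. Its translates $U_j$ by $jq$ are independent. Apply Cauchy–Schwarz to the covariance of $\sum_{0\le i<qk}\Lambda_i$ and $\sum_{0\le j<k}U_j$, and let $k\to\infty$. This yields
$$
\Bigl\{\sum_i\mathbb E(\Lambda_iU)\Bigr\}^2\le q\,v\operatorname{Var}(U).\tag{B.2}
$$

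Choose a smooth planar loop $\nu$, supported in $(0,1)$, with $|\nu'|\le c_0/2$ and $\mathcal A_{\mathbb R}(\nu)\ne0$. Put $\mu(t)=q\nu(t/q)$. Let $U$ be the Cameron–Martin density that adds $\mu$ to $\Gamma\dot W$. It exists because $\Sigma$ is nonsingular.

Under the new law, the drift $ft+K_\lambda*\mu$ has slopes between $c_0/2$ and $2C_0$. Lemma B.1 therefore applies uniformly in $q$. Since $|K_\lambda*\mu-\mu|\le c_0\lambda$, both $\sup|e-\mu|$ and the variation of $e$ on each unit interval have moments bounded uniformly in $q$. Applying (B.1) with $\bar u=\mu$ gives
$$
\mathbb E\{U\mathcal A_{(-q,2q]}(e)\}=q^2\mathcal A_{\mathbb R}(\nu)+O(q).
$$
For each remaining index $i$, take the largest $D$ for which $J_i^D$ avoids $(0,q)$. Then $\Lambda_i^D$ has the same distribution under both laws, and it approximates $\Lambda_i$ under both. These indices contribute $O(1)$ in total. The left side of (B.2) is thus positive for large $q$, so $v>0$. ∎

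### B.3 Proof of Theorem 2

**Step 1: Identify the singular thresholds.** Different values of $M$ give nonproportional vectors $a$, and $w_{\mathrm{AL}}>0$ almost surely under the target law. By (3), for almost every $t$, the matrix $\Sigma(t)$ is singular exactly when $M$ is constant given $Z=t$. In that case, $\Sigma(t)$ is a multiple of $f(t)f(t)^\top$. Lemma B.3 and dominated convergence prove (a) and (b).

**Step 2: Construct the example for (c).** Under the target law, let $X=(Z,U)$, with $Z$ uniform on $\mathcal C$ and $U$ an independent fair sign. Set $M=(1+\varepsilon U)/2$ with $\varepsilon=\tan(\theta/2)$. Let the HL covariate law equal the target law. Let the AL law give weight $(1+\varepsilon^2)/2$ to the target law and the remaining weight to uniform $Z$ with $U=0$. Then $f_0=f_1$ is constant and
$$
\Sigma(t)=s^2\begin{pmatrix}1&\cos\theta\\ \cos\theta&1\end{pmatrix},\qquad s^2=2t(1-t)f_1,\qquad \operatorname{Var}(\varphi_{\mathrm{AL}})\asymp\theta^2.
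$$
Theorem 1 applies with known nuisance functions and $h=\lambda\ell$. By Fatou's lemma, it suffices to show that $\lim_{\lambda\downarrow0}\lim_{\theta\downarrow0}v/\theta^2=\infty$ for each $t$.

**Step 3: Let $\theta\downarrow0$.** Fix $\lambda>0$. In (4), drive $H_1$ by $sW_1$ and $H_0$ by $s(W_1\cos\theta+W_0\sin\theta)$. Put $G=\operatorname{Iso}_{\mathbb R}H$ and $\Delta=G_0-G_1$. Apply (B.1) with $\bar u=(e_1,e_1)$, and use Lemma B.1(b) for $\int(G_y-H_y)$. Up to increments of a stationary square-integrable sequence, $\Lambda_i$ equals
$$
\tilde\Lambda_i=\int_i^{i+1}\Delta\,dG_1-f_1\int_i^{i+1}(H_0-H_1)\,dx.
$$
The two sequences therefore have the same long-run variance.

Because $G_1$ is continuous, $dG_1$-almost every $x$ is the only point at which $G_1$ takes the value $G_1(x)$. Such an $x$ is a contact point for $H_1$. The level interval $[x_-,x_+]$ of $G_0$ through $x$ shrinks to $x$ as $\theta\downarrow0$. The supporting-line inequalities give
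$$
\operatorname{Av}_{[x,x_+]}(H_0-H_1)\le\Delta(x)\le\operatorname{Av}_{[x_-,x]}(H_0-H_1),
$$
where the average over a single point means evaluation there. Hence $\Delta(x)/\theta\to s(K_\lambda*\dot W_0)(x)$.

By contraction, the bounds in Lemma B.2(a,b) hold for $\tilde\Lambda_i/\theta$ uniformly in $\theta$. Thus $\tilde\Lambda_i/\theta$ converges in $L_2$ to $s\int_i^{i+1}(K_\lambda*\dot W_0)\,de_1$, and the long-run variances converge. Conditioning on $W_1$ gives
$$
v/\theta^2\to s^2\,\mathbb E[\{(K_\lambda*de_1)(0)\}^2].
$$

**Step 4: Let $\lambda\downarrow0$.** Suppose the last expectation stays bounded along a sequence. By Fatou's lemma, the local $L_2$ norms of $K_\lambda*de_1$ almost surely have finite lower limit along any subsequence. By Step 2 of Lemma B.3, a subsequence converges, as distributions, to $de_1$ in the model with $\lambda=0$. That measure would then be absolutely continuous, contradicting (F4). ∎

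### B.4 A Block Central Limit Theorem

Let $m=\lceil n^\gamma\rceil$ with $0<\gamma\le1/100$. Take consecutive blocks $I_j$ of length $b=m\ell$ in a bounded interval, and points $t_j$ in their closures. Let $J_j$ be the concentric interval of length $3b$. For a bounded matrix function $\Gamma$, define the frozen curves
$$
H_j(t)=F(t_j)+f(t_j)(t-t_j)+n^{-1/2}\Gamma(t_j)(K_h*\dot W)(t).
$$
Let $e_j$ be $\operatorname{Iso}_{\mathbb R}H_j$ minus the affine part of $H_j$, and put $Q_j=\mathcal A_{I_j}(e_j)$. By Brownian scaling, $Q_j/\ell^2$ is a sum of $m$ consecutive $\Lambda_i$ from (4), with parameters $f(t_j)$, $\Gamma\Gamma^\top(t_j)$ and $\lambda_n$. In particular, $\mathbb EQ_j=0$. Write $v_j$ for the corresponding value of $v$.

**Lemma B.4.** *If $\lambda_n\le\log n$ and $b\sum_jv_j\to\omega^2$, then $\sqrt n\sum_jQ_j\Rightarrow\mathcal N(0,\omega^2)$. For each fixed $\phi\in L_2$, it is asymptotically independent of $\int\phi^\top dW$.*

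*Proof.* Each $\Lambda_i$ carries the factor $\sqrt n\ell^2=\ell^{1/2}$. Replace it by the centered $\Lambda_i^D$, with $D=\log n$, at negligible cost. In each block, discard the $O(\log n)$ terms that depend on noise outside the block. Each depends on $O(\log n)$ other terms, so the normalized discarded sum has variance $O(\log^2n/m)$.

The remaining block sums are independent, with variances $mv_j+O(\log^2n)$ and third absolute moments $O(m^3)$. Their normalized Lyapunov sum is $O(m^2\ell^{1/2})\to0$. Approximate $\phi$ in $L_2$ by bounded functions that are constant on blocks. Lemma B.2(c) makes the cross covariance negligible, and the bivariate Lyapunov theorem applies. ∎

### B.5 Proof of Theorem 1 and Corollary 1

Replace a fold's fits by the truth whenever their error exceeds $n^{-1/4}$, their score error exceeds $h$, or, under A.3(b), they leave $\mathcal E_n$. This decision uses only that fold's training data, and it changes $\hat A$ with probability $o(1)$.

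Let $\hat\xi$ be $\xi^\eta$ at the fitted triple, and put
$$
N(t)=n^{-1}\sum_{i=1}^n\hat\xi_iK_h(t-\hat Z_i).
$$
A star will denote the version with the true nuisance functions. Within a fold, the summands are conditionally independent and centered, and $\mathbb E_{\mathrm{AL}}K_h(t-\hat Z)\le C$. Bernstein's inequality on a polynomial grid gives, uniformly on $\mathcal C$,
$$
|N|+h|N'|=O_p\bigl(\sqrt{\log n/(nh)}\bigr),\qquad \int_s^tN\prec\sqrt{|t-s|/n}+1/n.\tag{B.3}
$$
The same bounds hold for each fold and for any fixed admissible nuisance functions. For each $\delta>0$, every point is therefore $n^\delta\ell$-regular for $F+N$, except with probability smaller than any power of $1/n$.

**Step 1: Expand the raw curves.** Condition on a fold's training data. The first two terms of (1) have combined mean $\mathbb E_{\mathrm T}(M_y\hat I_c)+O(\bar r^2)$. The differences between their integrands and the oracle integrands form bounded VC-type classes with $L_2$ radius $o(1)$. Their centered parts thus equal the oracle centered parts up to $o_p(n^{-1/2})$, uniformly in $c$.

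In the third term, write $S-\hat Z=(S-Z)-(\hat Z-Z)$. The first part gives $-p_yN_y$. The second has mean
$$
-\mathbb E_{\mathrm T}\{M_yK_h(c-\hat Z)(\hat Z-Z)\}+O(\bar r^2)
$$
and fluctuation $\prec h/\sqrt{nh}$. The total mean error is therefore $\beta_y+O(\bar r^2)$, and $|\beta_y|\le C\bar r_S$ everywhere. Unequal fold sizes cost $O(1/n)$. Expanding the denominator in the same way gives
$$
1-\hat\tau=F+N+r,\qquad r^\circ:=-\mathbb P_{\mathrm{HL},n}\psi_{\mathrm{HL}}-\mathbb P_{\mathrm T,n}\psi_{\mathrm T},
$$
where $\|r\|_\infty=o_p(n^{-1/4})$, and $r=r^\circ+o_p(n^{-1/2})$ uniformly at distance at least $3h$ from the ends. The process $\sqrt n\,r^\circ$ is bounded in probability and asymptotically equicontinuous.

Represent the grid values by a step function on equal cells of $\mathcal C$. By (B.3), the discretization error can be absorbed into $r$. The projected sequences then correspond to $\tilde G$, which is $\operatorname{Iso}_{\mathcal C}(F+N+r)$ clipped to $[0,1]$ and extended by zero and one. Since the ROC curve is monotone, the FPR grid changes the area by at most its mesh. Hence $\hat A=\int\tilde G_0\,d\tilde G_1+o(n^{-1/2})$.

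**Step 2: Separate the HL and target terms.** Define $G$ like $\tilde G$, but without $r$. With probability tending to one, every point is $R$-regular for both raw curves, where $R=n^{-1/4}$.

At distance more than $3R+3h$ from the ends, clipping is inactive and both projections can be computed on the same window of radius $3R$. Order preservation and equicontinuity give $\tilde G-G=r^\circ+o_p(n^{-1/2})$ there. The end strips have mass $O(n^{-1/4})$ under both $G$ and $\tilde G$, and $\|\tilde G-G\|_\infty\le\|r\|_\infty$. They contribute $o_p(n^{-1/2})$ to (B.1).

Both $G$ and $\tilde G$ converge uniformly to $F$. Using equicontinuity again,
$$
\hat A-\int G_0\,dG_1=\int r^\circ\wedge f+o_p(n^{-1/2})=\mathbb P_{\mathrm{HL},n}\varphi_{\mathrm{HL}}+\mathbb P_{\mathrm T,n}\varphi_{\mathrm T}+o_p(n^{-1/2}).
$$

**Step 3: Identify the linear AL term.** Put $e=G-F$. By Lemma B.1(b), the primitive of $\operatorname{Iso}_{\mathcal C}(F+N)-(F+N)$ is $\prec\ell^2$, a bound of Kiefer–Wolfowitz type. Clipping at zero changes the fit in $L_1$ by the largest drop of the primitive below its initial value. Regularity at the left endpoint makes this $\prec\ell^2$. The right endpoint is symmetric.

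Since $f$ is Lipschitz, integration by parts gives $\int_{\mathcal C}(e-N)\wedge f\prec\ell^2$. With $f$ extended by zero, conditional Chebyshev's inequality gives
$$
\int_{\mathcal C}N\wedge f=\mathbb P_{\mathrm{AL},n}\{\hat\xi\wedge(K_h*f)(\hat Z)\}=\mathbb P_{\mathrm{AL},n}\varphi_{\mathrm{AL}}+o_p(n^{-1/2}).
$$
By (2), $L_n=\sqrt n\,\mathcal A_{\mathbb R}(e)+o_p(1)$.

**Step 4: Conclude under A.3(a).** Here $\|N'\|_\infty=o_p(1)$, so $F+N$ is increasing with probability tending to one. Then $e=N$ outside two end strips of length $O_p(\ell)$, on which both have supremum and variation $O_p(\ell)$. It remains to bound $\mathcal A_{\mathcal C}(N)$.

Split $N=\sum_kN_k$ by fold and write $\langle u,\bar u\rangle=\int_{\mathcal C}u\wedge d\bar u$. In $\langle N_k,N_k\rangle$, the diagonal terms vanish because $\hat\xi_i\wedge\hat\xi_i=0$. The rest is a conditionally degenerate U-statistic with kernel bounded by $Ch^{-2}\mathbb I\{|\hat Z_i-\hat Z_j|\le2h\}$. Its variance is $O\{(n^2h^3)^{-1}\}=o(1/n)$.

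For $k\ne l$,
$$
\langle N_k,N_l\rangle=\langle N_k,N_l^\star\rangle+\langle N_k^\star,N_l-N_l^\star\rangle+\langle N_k-N_k^\star,N_l-N_l^\star\rangle.
$$
The first term is centered given the data outside fold $k$, and the second given the data outside fold $l$. By (B.3), their conditional variances are $O_p\{\log n/(n^2h^3)\}=o_p(1/n)$. With $\varrho=\bar r+\bar r_S/h$, conditional second moments give
$$
\|N_k-N_k^\star\|_2+h\|(N_k-N_k^\star)'\|_2=O_p(\varrho/\sqrt{nh}).
$$
The third term is thus $O_p\{\varrho^2/(nh^2)\}=o_p(n^{-1/2})$. Hence $L_n\to_p0$.

**Step 5: Couple fixed nuisance functions under A.3(b).** Take $\gamma=\epsilon/10$, and let the blocks cover $\mathcal C$ except for end strips of length between $2b$ and $3b$. Fix $\eta\in\mathcal E_n^V$, one triple per fold, with corresponding $N^\eta$ and $e^\eta$.

Add or delete records so that the fold sizes become independent Poisson variables with the original means. Call the new noise $\bar N^\eta$. The number of affected records is $\prec\sqrt n$, so Bernstein's inequality gives
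$$
\|\bar N^\eta-N^\eta\|_\infty\prec n^{-3/4}h^{-1/2}+(nh)^{-1}\le2n^{-1/2-\epsilon/2}.
$$
Let $P_j^\eta=\mathcal A_{I_j}\{\operatorname{Iso}_{J_j}(F+\bar N^\eta)-F\}$. By Lemma B.1, all error curves used below have $\|\cdot\|_{I_j}\prec b$, and the end strips contribute $\prec b^2$. Contraction and (B.1) give
$$
\mathcal A_{\mathbb R}(e^\eta)-\sum_jP_j^\eta\prec n^{-1/2-\epsilon/2}.\tag{B.4}
$$

The pooled covariance density equals $\Gamma\Gamma^\top$ for a bounded Lipschitz $\Gamma$, obtained by concatenating the weighted square roots from the folds. For the truth, take $\Gamma=\Sigma^{1/2}$.

Divide $\mathcal C^\circ$ into bins of width $hn^{-\epsilon/2}$. On each bin, expand $z\mapsto K_h(t-z)$ to a fixed degree large enough that the remainder is $O(n^{-2}/h)$. The bin's contribution is then a combination, with coefficients $O\{(nh)^{-1}\}$, of finitely many sums $\sum_i\xi_i^\eta u_i^k$. Here $u_i\in[0,1]$ is the relative position of $Z_i^\eta$ in the bin.

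These sums form compound Poisson vectors with bounded centered jumps, independent across bins. Each is a total-variation limit of sums covered by (F1), with the same covariance. Apply (F1) with $x=\log^2n$. Realize the Gaussian vectors as the integrals $\sqrt n\int_{\mathrm{bin}}u^k\Gamma\,dW$, which have the required covariances. Only $O(n^{\epsilon/2})$ bins affect a given $t$, so, uniformly on the windows,
$$
\bar N^\eta(t)-n^{-1/2}\int K_h(t-z)\Gamma(z)\,dW(z)\prec\frac{n^{\epsilon/2}}{nh}\le n^{-1/2-\epsilon/2}.\tag{B.5}
$$

On $J_j$, freezing $\Gamma$ at $t_j$ costs $\prec b/\sqrt{nh}$, and linearizing $F$ costs $O(b^2)$. Both are smaller than $n^{-1/2-\epsilon/2}$. Localization, contraction and (B.1) yield
$$
P_j^\eta-Q_j^\eta\prec b\,n^{-1/2-\epsilon/2}.\tag{B.6}
$$
Both variables have polynomially bounded second moments, and $\mathbb EQ_j^\eta=0$. Therefore $\sum_j|\mathbb EP_j^\eta|=O(n^{-1/2-\epsilon/3})$, uniformly in $\eta$.

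**Step 6: Restore the fitted nuisance functions.** Use the same Poissonized sample for every $\eta$. Assumption A.3(b) and Bernstein's inequality give $\|\bar N^\eta-\bar N^\star\|_\infty\prec n^{-\epsilon}\ell$. Hence $P_j^\eta-P_j^\star\prec bn^{-\epsilon}\ell$.

This difference depends only on records whose true score is within $2h$ of $J_j$. The differences are therefore independent within each residue class of $j$ modulo four. Truncation and Hoeffding's inequality bound their centered sum by $\prec b^{1/2}n^{-\epsilon}\ell$. Combining this with the bound on the means, (B.4) and (B.6),
$$
\mathcal A_{\mathbb R}(e^\eta)-\sum_jQ_j^\star\prec n^{-1/2-\epsilon/3}.
$$
Take a union bound over the net. Moving to the nearest net point changes the noise, and hence the area, by $O(n^{-2}h^{-2})=O(1/n)$. The last display therefore also holds at the fitted nuisance functions.

**Step 7: Take the limit.** Since $\lambda_n>0$, Lemma B.3(b) allows us to choose each $t_j$ so that $bv_j=\int_{I_j}v\{f(t),\Sigma(t),\lambda_n\}\,dt$. Theorem 2(a) then gives $b\sum_jv_j\to\omega^2(\lambda)$.

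By Step 3 at the true nuisance functions and (B.5),
$$
\sqrt n\,\mathbb P_{\mathrm{AL},n}\varphi_{\mathrm{AL}}=\int_{\mathcal C}(\Sigma^{1/2}dW)\wedge f+o_p(1),
$$
because the end strips contribute variance $O(b)$. The motion $W$ is constructed from the AL sample and auxiliary randomization, so it is independent of the other two samples. Lemma B.4 and the ordinary central limit theorem prove Theorem 1.

For the corollary, Lemma B.3(a,b) and dominated convergence along subsequences show that the proposed correction converges in probability to $\omega^2(\lambda)$. Both coverage statements follow from Slutsky's theorem. ∎

### B.6 Proof of Theorem 3

**Step 1: Reduce to the signed area.** Put $H_y(t)=O_{y,\lceil nt\rceil}$, $N=H-F$ and $G=\operatorname{Iso}_{[0,1]}H$, extended by zero and one. The estimator equals $\int G_0\,dG_1$. The increment bound in (B.3) holds for this $N$. With $e=G-F$, the argument of Step 3 above shows that the estimation error is
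$$
\int N\wedge f+\mathcal A_{\mathbb R}(e)+o_p(n^{-1/2}).
$$
Apply (F2) separately to the two groups. With $\Gamma=\Sigma^{1/2}$, this gives
$$
\sup_t\Bigl|\int_0^tN-n^{-1/2}\int_0^t\Gamma\,dW\Bigr|\prec1/n.
$$
Integration by parts yields $\sqrt n\int N\wedge f=\int(\Gamma\,dW)\wedge f+o_p(1)$. The Gaussian term has variance $\sigma_{\mathrm{cs}}^2$.

**Step 2: Compare with the frozen curves.** Take $h=0$, $\gamma=0.001$ and $x=n^{-0.18}$. Let the blocks cover $[x,1-x]$ up to one block length. Lemma B.1 and monotonicity give $\|e\|_\infty\prec\ell$, so the end strips contribute $\prec x\ell\le n^{-0.51}$.

On each $J_j$, the function $\Gamma$ has Lipschitz constant $O(x^{-1/2})$. Up to an additive constant, the primitives of $H$ and $H_j$ therefore differ there by $\prec\zeta$, where
$$
\zeta=n^{-1}+b^3+n^{-1/2}b^{3/2}x^{-1/2}\le3m^3n^{-1}x^{-1/2}.
$$
The same bound holds for their convex minorants on $J_j$.

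Fix a coordinate and a point $t$ in the closure of $I_j$. Let $\rho$ be the distance from $t$ to the nearest vertex of the Gaussian minorant, capped at $b/2$. That minorant is affine on $[t-\rho,t+\rho]$. By localization and convexity, the one-sided slopes of the two minorants at $t$ differ by $\prec\min(\ell,\zeta/\rho)$.

Since $\Gamma_{yy}\ge cx^{1/2}$, (F4) gives $\mathbb P(\rho\le u)\le Cu\ell^{-1}x^{-1/3}$. Integrating, for every $\delta>0$,
$$
\mathbb E|e(t\pm)-e_j(t\pm)|=O(n^\delta\zeta\ell^{-1}x^{-1/3}+b^2).
$$
For small $\delta$, this is $O(n^{-0.51})$, uniformly in $j$ and $t$.

**Step 3: Use independence of the groups.** Apply (B.1) to $e$ and $e_j$. Every term pairs a difference from one group with an error curve from the other group, so the two factors are independent. The error curves have expected $\|\cdot\|_{I_j}$ of order $b$. Hence
$$
\sum_j\mathbb E|\mathcal A_{I_j}(e)-Q_j|=O(n^{-0.51}).
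$$
On $(0,1)$, the matrix $\Sigma(t)$ is nonsingular. By Lemma B.3, $v\{f(t),\Sigma(t),0\}$ is bounded, continuous and positive there. Thus $b\sum_jv_j\to\omega_{\mathrm{cs}}^2>0$, and Lemma B.4 completes the proof. ∎
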